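# A Short Proof of the Regret Bound for Bayesian Optimization Using Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

The dropout algorithm of Li et al. [2017] maximizes a function of $D$ variables by optimizing $d$ of them at each iteration. Its regret bound was derived from the analysis of GP-UCB, which uses confidence intervals on a sequence of grids. We prove the bound, with the same constants, from one Gaussian tail estimate and Markov's inequality, followed by the usual determinant computation. No grid or earlier regret lemma is needed. Like the original argument, the proof takes the surrogate to be a true Gaussian process posterior, and we show by example that the bound can fail otherwise. For squared exponential and Matérn kernels of lengthscale at most $D-d$, a second short proof gives the bound with no premise on the surrogate.

## 1 Introduction

Designing a material or tuning a classifier often means maximizing an unknown function of many variables from a few costly evaluations. Bayesian optimization models the function by a Gaussian process (GP) and picks each query by maximizing an acquisition function. That maximization becomes impractical in high dimension. Li et al. [2017] therefore proposed to optimize only $d$ of the $D$ coordinates at each iteration and to fill in the others. Their main result (Lemma 5 there) states that, with probability at least $1-\delta$, the cumulative regret satisfies

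$$R_T\le \sqrt{C_1\beta_T\gamma_T T}+2TL(D-d)+2. \tag{1}$$

Here $\beta_T$ is the exploration coefficient for $d$ dimensions, $\gamma_T$ is the maximum information gain, and $L$ is a high-probability Lipschitz constant.

The existing arguments for bounds of this form adapt Theorem 2 of Srinivas et al. [2010]. Its proof builds one confidence interval at the query, builds further intervals on a grid that is refined over time, and rounds the maximizer to the grid. Li et al. import these steps and then enlarge the posterior standard deviation to cover the dropped coordinates. Song et al. [2022] extend the argument to general rules for selecting coordinates. Shen and Kingsford [2023] treat dropped coordinates that are fixed in advance, and Tran-The et al. [2020] obtain sublinear regret by searching a growing family of slices. There are also recent alternatives to the grid argument, but they concern other algorithms: Thompson sampling [Roy et al., 2026] and UCB with a coefficient drawn from the posterior [Zheng, 2026].

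This paper looks instead at the set of points that beat the query by more than twice its exploration bonus. That set has small expected volume, so it is unlikely to contain a small cube around the maximizer. This gives the bound on the instantaneous regret directly. Using the volume of a neighbourhood of the optimum in place of a net is an old idea, found for example in the analysis of universal portfolios by Blum and Kalai [1999]. The final summation over iterations is that of Srinivas et al. [2010], and we reprove it. The contributions are:

- A short, self-contained proof of (1) for every $d<D$ and all three fill-in strategies, with the original constants;
- A second proof, valid for any queries whatsoever, when $d\le 2D/3$ or when the kernel is squared exponential (SE) or Matérn with lengthscale at most $D-d$;
- An example showing that the premise on the surrogate, left implicit by Li et al., cannot be removed for general kernels.

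## 2 Formulation

**Preliminaries** Let $f$ be a GP on $\mathcal X=[0,1]^D$ with known mean and kernel $k$. We use the normalization $k(x,x)\le1$ of Srinivas et al., on which the constant $C_1$ rests. Let $x^*$ maximize $f$. The queries $x_t$ have regrets $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t=1}^T r_t$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise $\varepsilon_t$.

The algorithm sees $f$ only through the observations, and its own random choices are independent of $f$ and the noise. The *history* at iteration $t$ consists of these choices and $y_0,\dots,y_{t-1}$. We use the basic fact of GP regression: given such a history, the observed process is Gaussian, with mean and covariance computed as if the queries had been fixed in advance. All maximizers are chosen measurably.

The maximum information gain of a kernel is

$$\gamma_T=\sup_K \tfrac12\log\det(I+\sigma^{-2}K),$$

where $K$ ranges over its Gram matrices at $T$ points.

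**Dropout Algorithms** Fix $1\le d<D$. At iteration $t$, we write $[u,z]$ for the point with entries $u\in[0,1]^d$ in the selected coordinates $I_t$ and entries $z\in[0,1]^{D-d}$ elsewhere.

---

**Algorithm 1** Dropout [Li et al., 2017]

Start from one observation $(x_0,y_0)$. For $t=1,2,\dots$:

1. Draw a set $I_t$ of $d$ coordinates.
2. Choose the fill-in $z_t$.
3. Let $u_t$ maximize $\mu_{t-1}(u)+\sqrt{\beta_t}\,\sigma_{t-1}(u)$ over $[0,1]^d$.
4. Query $x_t=[u_t,z_t]$ and record $y_t$.

---

The fill-in is uniform (Dropout-Random), copied from the best point observed so far (Dropout-Copy), or a random choice between these two (Dropout-Mix). None of them depends on $u_t$, so it may be chosen first.

**Surrogates** Li et al. obtain $\mu_{t-1}$ and $\sigma_{t-1}$ from a GP model of the values $f([u,z])$, but do not specify that model completely. There are three natural readings.

- **Worst-case model.** The function $u\mapsto\min_z f([u,z])$ is treated as a single $d$-dimensional GP whose noisy values are observed. This is an idealization, since a minimum of Gaussians is rarely Gaussian and $I_t$ varies. It is nevertheless the setting of the original proof, whose Lemma 2 applies the analysis of Srinivas et al. to this function. Song et al. [2022] assume explicitly that the worst value is the one observed.
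- **Slice model.** The observations are $y_t=f(x_t)+\varepsilon_t$, and the surrogate is the exact posterior of $u\mapsto f([u,z_t])$. This requires no idealization.
- **Projected model.** The observations are again $y_t=f(x_t)+\varepsilon_t$. The dropped coordinates are deleted from all past queries, and a GP with kernel $k([u,0],[u',0])$ is fitted to the result. In general this is not a posterior of $f$.

Section 3 treats the first two models together. Section 4 treats the third.

## 3 Theoretical Analysis

The first assumption is that of Li et al., written with the supremum and absolute value that their Eq. (7) uses.

**Assumption 1.** *The paths of $f$ are continuously differentiable, and there are $a,b>0$ such that $\Lambda=\max_j\sup_{x\in\mathcal X}|\partial_jf(x)|$ satisfies*

$$P(\Lambda\ge\lambda)\le ae^{-(\lambda/b)^2}\qquad\text{for all }\lambda>0.$$

The second says that the surrogate is a true posterior for values of $f$.

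**Assumption 2.** *There is a continuous GP $g$ with variance at most $1$, and at each iteration a continuous map $\phi_t$ from $[0,1]^d$ to its domain, determined by the history, such that $g_t=g\circ\phi_t$ has these properties:*

*(i) for each $u$ there is a $z$ with $g_t(u)=f([u,z])$;*

*(ii) $y_t=g_t(u_t)+\varepsilon_t$ (also for the initial observation), and $\mu_{t-1},\sigma_{t-1}$ are the posterior mean and standard deviation of $g_t$.*

In the worst-case model, $g$ is the $d$-dimensional process and $\phi_t$ is the identity. In the slice model, $g=f$ and $\phi_t(u)=[u,z_t]$. In this section $\gamma_T$ refers to the kernel of $g$.

Fix $\delta\in(0,1)$ and $\pi_t>0$ with $\sum_{t\ge1}1/\pi_t=1$. The constants of Li et al. for the unit cube are

$$L=b\sqrt{\log\frac{2(D-d)a}{\delta}},\qquad \beta_t=2\log\frac{4\pi_t}{\delta}+2d\log\tau_t,\qquad C_1=\frac{8}{\log(1+\sigma^{-2})},$$

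where we abbreviate $L'=b\sqrt{\log(4da/\delta)}$ and $\tau_t=dt^2L'$. As in their paper, $\beta_t$ is taken to be nonnegative and nondecreasing.

Write $s_t=\sigma_{t-1}(u_t)$. Put $c=1$ if $g_t(u_t)\le f(x_t)$ always holds, as it does in both models above, and put $c=2$ otherwise.

**Lemma 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$r_t\le 2\sqrt{\beta_t}\,s_t+cL(D-d)+t^{-2}\qquad\text{for all }t\ge1.$$

Proof. Let

$$B_t=\{u\in[0,1]^d:\ g_t(u)-g_t(u_t)>2\sqrt{\beta_t}\,s_t\}.$$

Fix $u$. Given the history, $g_t(u)-g_t(u_t)$ is Gaussian. Its mean is at most $\sqrt{\beta_t}\,(s_t-\sigma_{t-1}(u))$ by the choice of $u_t$, and its standard deviation is at most $s_t+\sigma_{t-1}(u)$. So $u\in B_t$ only if this variable exceeds its mean by more than $\sqrt{\beta_t}$ standard deviations, which has probability at most $e^{-\beta_t/2}$. Integrating over $u$ and applying Markov's inequality gives

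$$P\big(\operatorname{vol}B_t\ge\tau_t^{-d}\big)\le\tau_t^{d}\,e^{-\beta_t/2}=\frac{\delta}{4\pi_t}.$$

Assumption 1 gives $P(\Lambda\ge\min\{L,L'\})\le\delta/2$. Hence, with probability at least $1-\delta$, we have $\Lambda<\min\{L,L'\}$ and $\operatorname{vol}B_t<\tau_t^{-d}$ for all $t$.

On this event some $u\notin B_t$ is within $1/\tau_t$ of $x^*$ in every coordinate of $I_t$. Indeed, if $\tau_t\ge1$, the points of $[0,1]^d$ that are this close have volume at least $\tau_t^{-d}$. If $\tau_t<1$, take $u=u_t$. By (i),

$$f(x^*)\le g_t(u)+\Lambda\Big(\frac d{\tau_t}+D-d\Big)\le g_t(u_t)+2\sqrt{\beta_t}\,s_t+t^{-2}+L(D-d).$$

Finally, $g_t(u_t)\le f(x_t)+(c-1)L(D-d)$, by definition if $c=1$ and by (i) if $c=2$. ∎

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$R_T\le\sqrt{C_1\beta_T\gamma_TT}+cTL(D-d)+2\qquad\text{for all }T\ge1.$$

*In particular, (1) holds.*

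Proof. Let $K$ be the Gram matrix of $g$ at the points $\phi_t(u_t)$, $1\le t\le T$. The determinant of $K+\sigma^2I$ is the product of its successive Schur complements. The $t$-th of these is $\sigma^2$ plus the posterior variance at the $t$-th point given observations $1,\dots,t-1$. That variance is at least $s_t^2$, which also conditions on $y_0$. Since $s_t^2\le1$, concavity of the logarithm gives

$$\log(1+\sigma^{-2})\sum_{t=1}^T s_t^2\le\sum_{t=1}^T\log(1+\sigma^{-2}s_t^2)\le\log\det(I+\sigma^{-2}K)\le2\gamma_T.$$

By Cauchy–Schwarz, $\sum_{t=1}^T2\sqrt{\beta_t}\,s_t\le\sqrt{C_1\beta_T\gamma_TT}$. Now sum Lemma 3 and use $\sum_t t^{-2}<2$. ∎

### Discussion

Lemma 3 replaces Lemmas 2–4 of Li et al., together with Lemmas 5.5–5.7 of Srinivas et al. on which they depend. Working with the difference $g_t(u)-g_t(u_t)$ merges the two confidence bounds into one tail estimate. Working with volume removes the grids, the union bound over their points and the rounding. The Lipschitz bound is applied to $f$ directly, so no enlarged standard deviation is needed.

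In the worst-case model, Theorem 4 is the original statement, with the $d$-dimensional $\gamma_T$ and half the linear term. A linear term without the factor $2$ also appears in Shen and Kingsford [2023], for a fixed slice and a different $\beta_t$.

In the slice model, $\gamma_T$ belongs to the $D$-dimensional kernel $k$. Asymptotically, the saved half of the linear term pays for this. For the SE kernel, $\gamma_T=O((\log T)^{D+1})$ [Srinivas et al., 2010, Theorem 5]. With $\pi_t=\pi^2t^2/6$ the square-root term is then $o(T)$, so

$$R_T\le2TL(D-d)+O(1),$$

with a constant independent of $T$. This implies the rate stated by Li et al., in which $\gamma_T$ is replaced by $O((\log T)^{d+1})$.

## 4 Examples

We now drop Assumption 2. For the usual kernels and lengthscales, (1) then holds for every surrogate, including the projected one. For general kernels it does not.

### 4.1 Squared Exponential and Matérn Kernels

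Consider kernels of the form

$$k(x,x')=E\,e^{-S\|x-x'\|_2^2/2},\qquad S\ge0\text{ random},\quad ES=\ell^{-2}\in(0,\infty). \tag{2}$$

A constant $S$ gives the SE kernel of lengthscale $\ell$. The Matérn kernel of smoothness $\nu>1$ and lengthscale $\rho$ corresponds to $S=\nu/(\rho^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$. It has $\ell=\rho\sqrt{1-1/\nu}<\rho$.

We use the inequality of Slepian [1962]. Let $X$ and $Y$ be continuous centered GPs on $\mathcal X$ with $EX(x)^2=EY(x)^2$ and $E\,Y(x)Y(x')\le E\,X(x)X(x')$ for all $x,x'$. Then $P(\max X>v)\le P(\max Y>v)$ for every $v$.

**Proposition 5.** *Let Assumption 1 hold. Suppose that either (a) $d\le2D/3$, or (b) $f$ is centered with a kernel of the form (2) and $\ell\le D-d$. Then, with probability at least $1-\delta$, every sequence of queries satisfies $R_T\le2TL(D-d)$ for all $T$.*

Proof. It suffices to show that $\max f-\min f\le2L(D-d)$ with probability at least $1-\delta$. Recall that $P(\Lambda\ge L)\le\delta/2$.

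In case (a), $\Lambda<L$ gives $\max f-\min f\le LD\le2L(D-d)$.

In case (b), put $h=x-x'$. Differentiating (2) shows that the centered GP $\ell\,\partial_1f$ has covariance

$$\ell^2E\big[S(1-Sh_1^2)e^{-S\|h\|_2^2/2}\big]\le\ell^2E\big[Se^{-S\|h\|_2^2/2}\big]\le k(x,x').$$

The last step holds because $S$ and a decreasing function of $S$ have nonpositive covariance. Both steps are equalities at $h=0$. Slepian's inequality therefore gives

$$P(\max f>\ell L)\le P(\max\partial_1f>L)\le\delta/2.$$

The same holds for $-f$. So with probability at least $1-\delta$, we have $\max f-\min f\le2\ell L\le2L(D-d)$. ∎

When $\ell\le1$, case (b) covers every $d<D$. The experiments of Li et al. use the SE kernel with lengthscale $0.1$ and take $d\le D/2$. For such parameters (1) is true, but it does not distinguish dropout from any other method.

### 4.2 A Kernel of Rank One

**Proposition 6.** *There is an instance satisfying Assumption 1 on which Dropout-Copy with the projected model violates (1) with probability greater than $\delta$. This holds whether $\gamma_T$ is computed in $d$ or in $D$ dimensions.*

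Proof. Take $D=10$, $d=9$, $\delta=0.1$, $\pi_t=\pi^2t^2/6$ and $x_0=(1,\dots,1)$. For a vector $v$ of length $9$ or $10$, put

$$\psi(v)=\frac1{10}\Big(\sum_jv_j-9.5\Big).$$

Let $f=w\psi$ with $w\sim\mathcal N(0,1)$, so that $k(x,x')=\psi(x)\psi(x')$ and $k(x,x)\le1$. Since $\Lambda=|w|/10$, Assumption 1 holds with $a=1$ and $b=\sqrt2/10$. Thus $L=b\sqrt{\log20}<1/4$.

The coefficient $\beta_T=O(\log T)$ does not depend on $\sigma$. Fix $T$ with $\sqrt{5\beta_TT}+2<T/2$. The full and projected kernels both have rank one, so $\gamma_T\le\frac12\log(1+T\sigma^{-2})$ for either. Hence $C_1\gamma_T\le5$ for small $\sigma$, and the right side of (1) is then less than $T$.

The projected surrogate is $\theta\psi(u)$ with prior $\theta\sim\mathcal N(0,1)$. On $[0,1]^9$ we have $\psi(u)\le-1/20$, with equality only at $u=(1,\dots,1)$. In contrast, $\psi(x_0)=+1/20$.

Write $\varepsilon_i=\sigma\xi_i$ with standard normal $\xi_i$. If $x_0=\dots=x_{t-1}$, the fitted mean and variance of $\theta$ are

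$$m_t=-\frac{tw+20\sigma\sum_{i=0}^{t-1}\xi_i}{t+400\sigma^2},\qquad v_t=\frac{400\sigma^2}{t+400\sigma^2}.$$

The acquisition function is then $(m_t-\sqrt{\beta_tv_t})\,\psi(u)$, whatever $I_t$ is. If its coefficient is positive, then $u_t=(1,\dots,1)$, and copying gives $x_t=x_0$.

As $\sigma\to0$, each of these $T$ coefficients tends to $-w$. By Fatou's lemma and $P(w\le-1)>0.15$, for small $\sigma$ there is probability above $0.15$ that $w\le-1$ and all $T$ coefficients are positive. On that event all $T$ queries equal $x_0$, by induction. Each has regret $f(0)-f(x_0)=-w\ge1$, so $R_T\ge T$. ∎

## 5 Conclusion and Future Work

Under the premise of its original proof, the dropout regret bound follows from a volume estimate and a determinant identity. The same proof covers the exact posterior on a slice, which needs no idealization. For a surrogate fitted to projected data the bound is false in general. It remains true when $d\le2D/3$, and for SE and Matérn kernels with $\ell\le D-d$. We have not decided whether it holds for the projected model with these kernels when both $d>2D/3$ and $\ell>D-d$.
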